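# Compositional Symbolic Execution for True Bug-Finding from Correctness Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution verifies programs with separation logic (SL) specifications and finds true bugs with incorrectness separation logic (ISL) specifications. A verified library must therefore be specified a second time, often with its representation exposed, before its specifications can reveal bugs in clients.

We determine exactly when the SL specifications alone force a client to fail, whatever the implementation. We treat total-correctness specifications of abstract objects that are accessed through opaque handles, where every legal call has a permitted outcome and memory leaks are allowed. Our main theorem characterises the behaviour that implementations must exhibit, without mentioning the heap. Under the usual nondeterministic allocator, a library can rely only on the causal past of a call. Under any deterministic allocator, it can rely on all earlier calls. Each case gives a sound and complete reporting criterion for a consume-produce engine.

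For deterministic allocators, bounded client depth and a decidable first-order data theory, the criterion is decidable, and a negative answer yields an implementation with no bug at that depth. Under the nondeterministic allocator, the question is undecidable even for finite-state clients with two objects. We also characterise the specifications for which ordinary path satisfiability is sound under every allocator. These need neither ISL proofs nor strictly exact predicates.

## 1 Introduction

Program analysis scales when the work done on a function can be reused by its callers. Separation logic supports this reuse for over-approximate (OX) verification, and incorrectness separation logic [3] supports it for under-approximate (UX) true bug-finding. Lööw et al. [1] showed that one compositional symbolic execution (CSE) engine can host both analyses, using the same consume and produce operations to call specifications.

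The two analyses share the engine, but in general they cannot share their specifications. The UX mode calls ISL specifications and folds only strictly exact predicates, whose arguments determine the heap. For example, the familiar specification

$$\{\mathsf{list}(x;vs)\}\ \mathtt{LInsert}(x,v)\ \{\mathsf{list}(\mathsf{ret};v{:}vs)\}$$

is not UX-valid. Its replacement in [1, 2] exposes every node address and needs a new proof. The work on exact separation logic [2] identifies this incompatibility and resolves it by asking for stronger specifications. That leaves a basic question: *what can a true bug-finder learn from the specifications that verification has already produced?*

If only the specifications are known, a report is guaranteed to be true precisely when the client can fail with every implementation of them. We call this a *certain bug*. It is a demanding notion. The failing input and the failing line may depend on the implementation, and implementations may hide state and compute with addresses.

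In this paper, we characterise certain bugs for totally correct libraries of abstract objects with opaque handles. Our contributions are:

1. *A representation theorem* (Thm. 2). It replaces quantification over implementations and their predicate definitions by quantification over one function on values. The allocator determines what that function may inspect.
2. *Sound and complete reporting criteria* (Thm. 5). For deterministic allocators and bounded client depth, the criterion is a first-order sentence about data. When the data theory is decidable, the analysis either reports a certain bug or constructs a library that avoids all bugs of that depth.
3. *An exact condition for reusing the satisfiability check* (Thm. 6). Satisfiable error paths are true bugs under all allocators if and only if the calls made so far determine their results and the legal next calls.
4. *Finite certificates and complexity bounds* (Thms. 7 and 8). For finite interfaces and loop-free Boolean clients, the worst case is PSPACE-complete under deterministic allocation and coNEXPTIME-complete under nondeterministic allocation. With loops and boundedly many objects, it is decidable in the first case and undecidable in the second.

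The setting is sequential, and the client is analysed as a whole against the library specifications. Section 3 gives the precise assumptions. We have not implemented the analysis.

## 2 Overview: Certain Bugs

The results depend on whether allocation follows a fixed deterministic policy or is nondeterministic, as in [1, 3]:

| Allocator | A library can rely on | Query | Loop-free Presburger clients |
|---|---|---|---|
| Deterministic | All earlier calls | First-order | Decidable |
| Nondeterministic | The causal past of the call | One universal function quantifier | Undecidable |

### 2.1 Four Clients

Let `mk()` create an abstract set containing 1 and 2. Let `pick(s)` return some element of `s` and leave the abstract set unchanged. Both functions terminate. The command `z := sym` reads an arbitrary input.

```
C1:  s := mk();             if pick(s) = 1       then error
C2:  z := sym;  s := mk();  if pick(s) = z       then error
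C3:  s := mk();             if pick(s) = pick(s) then error
C4:  s := mk(); t := mk();  if pick(s) = pick(t) then error
```

All four clients have a satisfiable error path, so OX verification rejects all four. They differ as follows.

- C1 has no certain bug, because `pick` may always return 2.
- C2 has a certain bug, although no single input fails with every library. An analysis that fixes the input first and then lets an adversary choose the result misses it.
- C3 has no certain bug, because the object may hide a bit that alternates the result.
- C4 has a certain bug under nondeterministic allocation, but under no deterministic allocator.

### 2.2 What a Library Can Know

**Nondeterministic Allocation.** Give each call a private pool of addresses. By locality, its result then depends only on its arguments, its pool, and the calls that contributed to the objects it receives. In C4, consider three ways of assigning disjoint pools to the sequence `mk; pick`. Two of them give the same result, and the frame property joins these two into a failing execution.

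**Deterministic Allocation.** A fixed allocator is a channel between separate objects. A call can learn from a fresh address how many cells have been allocated. It can then allocate padding to leave a message for the next call. This transmits the entire call history while every SL triple remains valid. In C4, the second `pick` learns what the first one returned.

The representation theorem says that these two descriptions are exact.

## 3 Programming Language and Specifications

**Library Language.** Libraries use the language of [1, §3]. It has assignment, `nondet`, errors, heap lookup and mutation, allocation, deallocation, conditionals and recursive functions. There are no global variables. Values include natural numbers and finite lists of values. We assume enough expression operators that every total computable function on values can be programmed without the heap or `nondet`.

Heaps are finite partial maps with natural-number addresses. The command `new(n)`, for $n\ge1$, selects any $n$ consecutive addresses outside the heap domain. Freed cells remain in the domain with a special mark. Accessing an address outside the domain ends execution with outcome *miss*. We read the semantics step by step, so executions may be infinite.

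The following is the usual frame property [6].

**Lemma 1 (Locality).** Let $h$ and $g$ be disjoint heaps, and suppose that no execution of a given call from $h$ ends in *miss*. Then its executions from $h\uplus g$ are exactly its executions from $h$ that allocate no address of $g$, with $g$ added to every heap.

*Proof.* Use induction on the number of steps. A block is fresh for the larger heap exactly when it is fresh for the smaller heap and avoids $g$. Every access falls in the smaller heap, since otherwise the smaller execution would miss. The remaining steps do not inspect the heap. ∎

**Allocators.** We write $\mathsf{nd}$ for the unrestricted allocator just described. A *deterministic allocator* is a computable function of the earlier allocation and deallocation requests and the current request, which always returns a fresh block. Specifications are always validated in the unrestricted semantics.

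**Data.** Fix a decidable set $D\supseteq\mathbb N$ of values, with equality, finitely many computable operations and relations, and a constant for each element. The *data theory is decidable* if first-order truth in this structure is decidable. Presburger arithmetic is an example.

**Interfaces.** An *interface* $\Gamma$ specifies finitely many functions using an abstract predicate $\mathsf{obj}(x;a)$, in the sense of [7]. Here $x$ is a handle and $a\in D$ is an abstract value. A function $f$ takes a tuple $v$ of data and $m\ge0$ objects, and creates $n\ge0$ objects. Its pre-condition is

$$\mathsf{obj}(x_1;a_1)\star\dots\star\mathsf{obj}(x_m;a_m)\star\mathrm{Pre}_f(v,\vec a).$$

Its post-condition is

$$\begin{aligned}\exists r,\vec b,x_{m+1},\dots,x_{m+n}.\ &\mathsf{ret}=[r,x_{m+1},\dots,x_{m+n}]\star\mathrm{Post}_f(v,\vec a,r,\vec b)\\&\star\ \mathsf{obj}(x_1;b_1)\star\dots\star\mathsf{obj}(x_{m+n};b_{m+n})\star\mathsf{True}.\end{aligned}$$

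Pre and Post are quantifier-free formulas over $D$. The assertion $\mathsf{True}$ absorbs freed and leaked cells. The set of permitted *outcomes* is

$$\mathrm{Out}_f(v,\vec a)=\{(r,\vec b):\mathrm{Post}_f(v,\vec a,r,\vec b)\}.$$

We assume that this set is nonempty whenever $\mathrm{Pre}_f(v,\vec a)$ holds. Its first element in a fixed effective enumeration is the *default outcome*.

Different predicates can be represented by tagging $a$. A destroyed object receives an abstract value that no pre-condition accepts. Thus functions may create, update, split, merge and destroy objects.

**Libraries.** A *library* consists of function implementations and a recursively enumerable interpretation of $\mathsf{obj}$, such as an inductive definition. Each specification must be totally valid: every execution from the pre-condition terminates successfully in the post-condition. No precision or exactness condition is imposed.

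An *oracle library* may also call one arbitrary total function on values, and its predicate is enumerable relative to that function. Every library is an oracle library.

**Clients.** Client variables range over $D$ and start at 0. Clients have assignment, `sym`, `assume`, `error`, sequencing, conditionals, loops and library calls.

Handles are opaque. To express this, the runtime stores returned handles in a table. The client receives their positions $0,1,2,\dots$, called *descriptors*. A *call* is a triple $c=(f,v,\vec d)$. It runs $f$ on $v$ and the handles at positions $\vec d$, and blocks if a position does not exist. The client receives the result $r$ and the new descriptors. It has no other access to the heap.

**Traces and Bugs.** A *trace* is a finite sequence of pairs $(c,r)$. We write $\mathrm{Tr}_\alpha(L)$ for the traces of successfully returning calls to $L$ under allocator $\alpha$, starting from the empty heap and table.

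We write $\mathrm{Err}_N(C)$ for the traces along which client $C$ can reach `error` within $N$ steps when results are chosen freely. A library call counts as one step. Put $\mathrm{Err}(C)=\bigcup_N\mathrm{Err}_N(C)$.

Client $C$ has a **certain bug** under $\alpha$ if

$$\mathrm{Tr}_\alpha(L)\cap\mathrm{Err}(C)\ne\emptyset\quad\text{for every library }L.$$

The bug has *depth* $N$ if this holds with $\mathrm{Err}_N(C)$. It is **O-certain** if the condition holds for every oracle library. In particular, O-certain bugs are certain.

## 4 Implementations as Resolvers

**Abstract Runs.** An *abstract state* $A$ is a list of abstract values, indexed by descriptors. A call $(f,v,\vec d)$ is *legal* in $A$ if $\vec d$ consists of distinct positions of $A$ and $\mathrm{Pre}_f(v,A[\vec d])$ holds.

An outcome $(r,\vec b)$ replaces those entries by $b_1,\dots,b_m$ and appends the other $n$ values. These $m+n$ positions, in order, are the *outputs* of the call.

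A *run* is a sequence $(c_1,o_1)\cdots(c_k,o_k)$ of legal calls and permitted outcomes, starting from the empty state. Its trace keeps only the calls and results.

**Keys.** A key records what a library may know at a call. There are two modes, $\mathsf{det}$ and $\mathsf{nd}$. In both, the key of call $j$ has the form

$$\kappa_j=[f,v,\vec a,w_j],$$

where $\vec a$ lists the abstract values of its object arguments.

- In mode $\mathsf{det}$, we put $w_j=[c_1,\dots,c_j]$.
- In mode $\mathsf{nd}$, the calls carry pairwise distinct *identifiers* $i_1,\dots,i_k\in\mathbb N$. Call $j$ gives its $l$-th output the *stamp* $[\kappa_j,l]$. We put $w_j=[i_j,\eta_1,\dots,\eta_m]$, where $\eta_1,\dots,\eta_m$ are the stamps of its object arguments just before the call.

An $\mathsf{nd}$ key therefore describes the causal past of the call: the calls from which ownership has flowed to it.

**Resolvers.** A *resolver* is a total function $F$ on values such that, for every $w$,

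$$\mathrm{Pre}_f(v,\vec a)\ \Longrightarrow\ F([f,v,\vec a,w])\in\mathrm{Out}_f(v,\vec a).$$

A run *follows* $F$ if $o_j=F(\kappa_j)$ for all $j$. We write $\mathrm{Tr}^\mu(F)$ for the traces of runs that follow $F$ in mode $\mu$. In mode $\mathsf{nd}$, any choice of distinct identifiers is allowed.

**Theorem 2 (Representation).** Let $\alpha$ be an allocator. Let $\mu$ be $\mathsf{det}$ if $\alpha$ is deterministic, and $\mathsf{nd}$ if $\alpha=\mathsf{nd}$.

1. *(Soundness)* For every library $L$, there is a computable resolver $F$ with $\mathrm{Tr}^\mu(F)\subseteq\mathrm{Tr}_\alpha(L)$.
2. *(Completeness)* From a computable resolver $F$, one can construct a library $L$ with $\mathrm{Tr}_\alpha(L)\subseteq\mathrm{Tr}^\mu(F)$. No client can make $L$ fault.

Both statements also hold for oracle libraries and arbitrary resolvers.

The proofs are in App. A and App. B. For soundness, we replay the history in a key to obtain an outcome. For completeness, we store the history inside the objects in mode $\mathsf{nd}$, and transmit it through the allocator in mode $\mathsf{det}$.

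The theorem does not mention the client. Its two inclusions immediately give the following.

**Corollary 3.** A property of trace sets that is preserved by taking supersets holds of $\mathrm{Tr}_\alpha(L)$ for all libraries $L$ if and only if it holds of $\mathrm{Tr}^\mu(F)$ for all computable resolvers $F$. The same holds for oracle libraries and all resolvers.

Having a bug is such a property. So are being able to fail on every input and having two executions that witness an information leak. Since the constructed libraries never fault, counting faults inside the library as bugs would not change which clients have certain bugs.

## 5 Compositional Symbolic Execution: Engine and Queries

### 5.1 Engine

We use the consume-produce call rule of [1], specialised to our interfaces and extended with a record of calls. A symbolic state is a tuple $(\hat s,\hat A,\hat\rho,\hat\pi)$ of a store, an abstract state, a run and a path condition. The rules for ordinary commands are standard.

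**Function-Call Rule.** To call $f$ with symbolic data $\hat v$ and symbolic descriptors $\hat d$:

1. Branch over tuples $\vec d$ of distinct positions of $\hat A$.
2. *Consume:* add $\hat d=\vec d\land\mathrm{Pre}_f(\hat v,\hat A[\vec d])$ to $\hat\pi$.
3. *Produce:* take fresh variables $\hat o$ for the outcome, add $\mathrm{Post}_f(\hat v,\hat A[\vec d],\hat o)$ to $\hat\pi$, and update $\hat A$.
4. Append $((f,\hat v,\vec d),\hat o)$ to $\hat\rho$, and store the result and the new descriptors.

Illegal calls are cut, since the specification promises nothing about them.

Let $\mathcal E_N$ be the finite set of pairs $(\hat\rho,\hat\pi)$ from paths that reach `error` within $N$ steps. For a run $\rho$, write $E_N(\rho)$ if its trace belongs to $\mathrm{Err}_N(C)$. A run is *erroneous* if $E_N(\rho)$ holds for some $N$.

**Lemma 4 (Exact Paths).** $E_N(\rho)$ holds if and only if $\rho=\varepsilon(\hat\rho)$ for some $(\hat\rho,\hat\pi)\in\mathcal E_N$ and some interpretation $\varepsilon$ satisfying $\hat\pi$.

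*Proof.* By induction on the number of steps, the satisfying instances of symbolic states are exactly the client configurations, paired with the runs along which they are reached. Assignment substitutes a term, `sym` introduces a fresh variable, and tests add their conditions. At a call, step 2 expresses legality, and step 3 describes exactly the permitted outcomes. ∎

### 5.2 Queries

**Deterministic Allocation.** Define

$$W_N(\rho)\ \triangleq\ E_N(\rho)\ \lor\ \bigl(|\rho|<N\land\exists c.\ \forall o.\ W_N(\rho\cdot(c,o))\bigr),$$

where $c$ ranges over the calls legal after $\rho$, and $o$ over the permitted outcomes of $c$. The query $\Phi_N^{\mathsf{det}}$ is $W_N$ applied to the empty run.

This query is a first-order sentence over $D$. At each level, the function name and descriptors range over finite sets, the data are quantified, and Lemma 4 expresses $E_N$. The client's inputs are quantified *inside* $E_N$, after all the library's answers. This is why the query detects the bug in C2.

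**Nondeterministic Allocation.** Define

$$\Phi_N^{\mathsf{nd}}\ \triangleq\ \forall\text{ resolvers }F.\ \bigvee_{(\hat\rho,\hat\pi)\in\mathcal E_N}\exists\vec z,\vec i.\ \mathrm{distinct}(\vec i)\land\hat\pi\land\bigwedge_j\hat o_j=F(\hat\kappa_j).$$

Here $\vec z$ lists the symbolic variables of the path, and $\hat\kappa_j$ is the $\mathsf{nd}$ key built from $\hat\rho$ and the identifiers $\vec i$. The same function $F$ is shared by all paths.

**Theorem 5 (Soundness and Completeness).** For every interface, client and depth $N$:

1. Under any deterministic allocator, the client has an O-certain bug of depth $N$ if and only if $\Phi_N^{\mathsf{det}}$ holds.
2. If the data theory is decidable, then $\Phi_N^{\mathsf{det}}$ is decidable and also characterises certain bugs of depth $N$ under any deterministic allocator. When it fails, one can compute a library with which the client has no bug of that depth under the given allocator.
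3. Under $\mathsf{nd}$, the client has an O-certain bug of depth $N$ if and only if $\Phi_N^{\mathsf{nd}}$ holds. Restricting $F$ to computable resolvers characterises certain bugs of depth $N$.

The proof is in App. C.

**Remark.** Termination is needed to guarantee an error, because a library that always diverges satisfies every partial-correctness specification. If only partial correctness is known, a true query still guarantees an execution that either reaches `error` or diverges inside a library call (App. A).

## 6 Analysis Applications

We give three applications, with proofs in App. D.

Several lower bounds use a fixed interface $\Gamma_{\mathrm{hash}}$, which models a streaming hash with unspecified output. It has a single abstract value. The function `mk()` creates an object and has result 0. The function `step(v; x)` takes a bit and an object, and returns an unspecified bit.

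### 6.1 Bug-Finding by Satisfiability

An interface is *determinate* if any two runs with the same calls have the same results and admit the same legal next calls. In particular, an interface is determinate if each legal call has exactly one outcome.

**Theorem 6 (Satisfiability).**

1. If $\Gamma$ is determinate, the trace of every run is a trace of every oracle library under every allocator. Thus every satisfiable error path is a true bug.
2. Otherwise, for every deterministic allocator, there are a client with a satisfiable error path and a library with which that client has no bug.

The `LInsert` specification in §1 has one abstract outcome: the old handle is retired, and the new handle represents $v{:}vs$. An interface made of such specifications can be used for true bug-finding as it stands, once termination is known. Node addresses, tree shapes and caches can all remain hidden.

### 6.2 Finite Certificates

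An interface is *finitely branching* if the outcomes of each legal call form a finite set that can be computed as a list. A *certificate* is a finite set of erroneous runs, with identifiers in mode $\mathsf{nd}$, such that every resolver is followed by at least one of them. It is a finite test suite that no implementation passes.

**Theorem 7 (Certificates).** For a finitely branching interface and any allocator, a client has an O-certain bug if and only if it has a certificate. Hence O-certain bugs have finite depth and are semi-decidable, even when the data theory is undecidable.

In contrast, certain bugs are not semi-decidable for $\Gamma_{\mathrm{hash}}$ and clients with loops over Presburger data, under any allocator.

The second statement explains the role of oracle libraries. Without a depth bound, a client can fail merely because its library is computable.

### 6.3 Decidability and Complexity

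An interface is *finite* if its data arguments and results are bits and its abstract values come from a finite set. In a *Boolean client*, variables hold bits or descriptors, and inputs are bits. Descriptors are only copied and used as object arguments.

**Theorem 8 (Complexity).** The following bounds hold for deciding both certain and O-certain bugs. The interface and allocator are fixed, and the client is the input.

| Setting | Deterministic | Nondeterministic |
|---|---|---|
| Finite interface, loop-free Boolean client | PSPACE-complete | coNEXPTIME-complete |
| Finite interface, Boolean client with no object creation inside loops | Decidable | Undecidable |
| Presburger data, loop-free client | Decidable | Undecidable |

The upper bounds hold for every interface in the stated setting. The lower bounds in the first two rows hold for $\Gamma_{\mathrm{hash}}$, with two objects sufficing in the second row. The last lower bound holds for an interface with one function.

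## 7 Related Work

**Compositional Symbolic Execution.** We build on the language and call rule of Lööw et al. [1]. Their theory has since been extended to parametric memory models [4], and to lemmas, termination proofs and a verified SMT encoding [5]. In these theories, UX calls use UX-valid specifications. Exact separation logic [2] supplies specifications valid in both modes. Mizzle [8] is a complete incorrectness logic for concurrent programs. Our completeness is relative to all implementations of an OX interface whose code is unavailable.

**Falsification with Unknown Code.** Charlton and Huth [9] showed that over-approximating models can falsify safety properties, using the fact that execution does not simply stop and solving a game. RHLE [10] soundly derives the existence of client executions from existential library specifications. Godefroid's higher-order test generation [11] uses validity with uninterpreted functions, and is the closest precursor of $\Phi^{\mathsf{nd}}_N$. Angelic verification [12] reports a warning when no acceptable environment specification excludes it. Lin and Tzevelekos [13] give sound and complete symbolic execution for failure with *some* unknown context.

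To our knowledge, earlier work does not identify the dependencies that make such criteria both sound and complete for *every* heap-manipulating implementation of an SL interface.

**The Meaning of SL Specifications.** Birkedal et al. [14] derive trace properties from abstract SL specifications, restricting which interactions can occur. Thm. 2 characterises which sets of interactions must be available. Birkedal and Yang [15] discuss how observable addresses obstruct parametricity. The same phenomenon makes identifiers necessary here.

**Distributed Games.** Our $\mathsf{nd}$ resolvers resemble causal-memory strategies [16], including those of Petri games [17], with identifiers added. After the representation theorem, our proofs adapt established techniques:

- lower bounds from separated players [18, 19];
- the subset construction for imperfect information [20];
- finite sets of counterexample paths [21];
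- the elimination of identifiers by Ramsey's theorem [22].

## 8 Conclusions

We have characterised the true bugs that follow from total-correctness specifications of opaque abstract objects. For determinate interfaces, the existing satisfiability check suffices, with no restriction on how much a predicate hides. For the other interfaces, a complete analysis must account for what the library can know, and the allocator decides whether that is the causal past or the whole call history.

Our completeness proofs use opaque handles, unbounded memory and permission to leak cells. Interfaces with visible addresses, shared ownership or resource bounds may force additional bugs. Characterising those bugs remains open.

## References

1. A. Lööw, D. Nantes-Sobrinho, S.-É. Ayoun, C. Cronjäger, P. Maksimović, P. Gardner. Compositional symbolic execution for correctness and incorrectness reasoning. ECOOP 2024. arXiv:2407.10838.
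2. P. Maksimović, C. Cronjäger, A. Lööw, J. Sutherland, P. Gardner. Exact separation logic. ECOOP 2023.
3. A. Raad et al. Local reasoning about the presence of bugs: Incorrectness separation logic. CAV 2020.
4. A. Lööw et al. Compositional symbolic execution for the next 700 memory models. OOPSLA 2025.
5. S. Tamil Kumaran, A. Lööw, P. Gardner. An end-to-end theory for compositional symbolic execution. POPL 2027. arXiv:2611.28916.
6. H. Yang, P. O'Hearn. A semantic basis for local reasoning. FoSSaCS 2002.
7. M. Parkinson, G. Bierman. Separation logic and abstraction. POPL 2005.
8. A. Moine, S. Westrick, J. Tassarotti. Mizzle: A complete concurrent incorrectness logic with applications to agentic bug certification. arXiv:2607.11611.
9. N. Charlton, M. Huth. Falsifying safety properties through games on over-approximating models. Workshop on Reachability Problems, 2008.
10. R. Dickerson et al. RHLE: Modular deductive verification of relational ∀∃ properties. arXiv:2002.02904.
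11. P. Godefroid. Higher-order test generation. PLDI 2011.
12. A. Das, S. Lahiri, A. Lal, Y. Li. Angelic verification: Precise verification modulo unknowns. CAV 2015.
13. Y.-Y. Lin, N. Tzevelekos. Symbolic execution game semantics. FSCD 2020.
14. L. Birkedal, T. Dinsdale-Young, G. Jaber, K. Svendsen, N. Tzevelekos. Trace properties from separation logic specifications. arXiv:1702.02972.
15. L. Birkedal, H. Yang. Relational parametricity and separation logic. LMCS, 2008.
16. P. Gastin, B. Lerman, M. Zeitoun. Distributed games with causal memory are decidable for series-parallel systems. FSTTCS 2004.
17. B. Finkbeiner, E.-R. Olderog. Petri games: Synthesis of distributed systems with causal memory. Information and Computation, 2017.
18. G. Peterson, J. Reif. Multiple-person alternation. FOCS 1979.
19. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
20. J. Reif. The complexity of two-player games of incomplete information. JCSS, 1984.
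21. B. Finkbeiner, L. Tentrup. Detecting unrealizable specifications of distributed systems. TACAS 2014.
22. M. Naor, L. Stockmeyer. What can be computed locally? SIAM Journal on Computing, 1995.
23. C. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
24. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
25. S. C. Kleene. Recursive functions and intuitionistic mathematics. Proceedings of the ICM, 1950.

## A Representation: Soundness

Fix a library $L$. When a call returns in its post-condition, a *witness* consists of an outcome and a decomposition of the final heap into the $m+n$ object heaps and a remainder. Since $\mathsf{obj}$ is enumerable, a fixed search procedure finds a witness. We always use the first one that it finds.

### A.1 Nondeterministic Allocation

**Pools.** Enumerate the triples $(i,t,s)\in\mathbb N\times\mathbb N\times\mathbb N_{>0}$. Assign to each a block $B(i,t,s)$ consisting of the next $s$ unused addresses. The pools $P_i=\bigcup_{t,s}B(i,t,s)$ are disjoint, and membership in them is decidable.

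From a heap disjoint from $P_i$, the *$i$-execution* of a call resolves every `nondet` by 0. It answers the $t$-th allocation, of size $s$, with $B(i,t,s)$. This is an execution of the language, and it is uniquely determined.

**Replay.** We define *replayable* keys by recursion on the size of the value. For each replayable $\kappa$, we define an outcome $o(\kappa)$. For each of its stamps $\eta=[\kappa,l]$, we also define a handle $x(\eta)$, an abstract value $a(\eta)$ and a heap $h(\eta)$ satisfying $\mathsf{obj}(x(\eta);a(\eta))$.

A key $[f,v,\vec a,[i,\eta_1,\dots,\eta_m]]$ with $i\in\mathbb N$ is replayable if:

- $\mathrm{Pre}_f(v,\vec a)$ holds;
- each $\eta_l$ is a stamp of a replayable key, and $a(\eta_l)=a_l$;
- the heaps $h(\eta_l)$ are pairwise disjoint and disjoint from $P_i$.

Their union then satisfies the pre-condition for the handles $x(\eta_l)$. By total validity, the $i$-execution from this union terminates in the post-condition. Its handles and witness define $o(\kappa)$ and the data of the new stamps.

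Put $F(\kappa)=o(\kappa)$ on replayable keys. On other keys satisfying Pre, use the default outcome. On all remaining values, use 0. Then $F$ is a resolver. It is computable, because replay runs library code only after establishing its pre-condition.

**Simulation.** Take a run following $F$, with identifiers $i_1,\dots,i_k$. We show that each prefix of length $j$ has a concrete execution with the same trace and the following properties:

1. Every descriptor $d$ has a stamp $\eta_d$ of a replayable key. Its handle is $x(\eta_d)$ and its abstract value is $a(\eta_d)$.
2. The heap is $\biguplus_d h(\eta_d)\uplus g$ for some $g$.
3. The heap domain is contained in $P_{i_1}\cup\dots\cup P_{i_j}$.

The empty prefix is immediate. The next call is legal and has a new identifier, so properties 1–3 make its key replayable. Its replay allocates only in $P_{i_{j+1}}$, which avoids the whole current heap.

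By Lemma 1, the replay extends to an execution from the whole heap that leaves the other objects and $g$ unchanged. Its result is the one prescribed by $F$. Its witness restores properties 1 and 2, after adding the remainder to $g$. Property 3 holds by the choice of pool.

Hence $\mathrm{Tr}^{\mathsf{nd}}(F)\subseteq\mathrm{Tr}_{\mathsf{nd}}(L)$.

### A.2 Deterministic Allocation

Run $L$ under $\alpha$, resolving `nondet` by 0. By recursion on a call sequence $\vec c$, we construct, where possible, a run $\rho(\vec c)$ and a concrete execution with the same trace. We maintain a decomposition of the heap into a remainder and one object heap per descriptor, each satisfying $\mathsf{obj}$ for its current handle and abstract value.

Start with the empty run. If $c$ is legal after $\rho(\vec c)$, the union of its argument heaps satisfies the pre-condition. By Lemma 1, its execution under $\alpha$ is an execution from that union with the rest of the heap added. It therefore terminates, and its witness defines $\rho(\vec c\,c)$ and the new decomposition.

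At the last key of each nonempty $\rho(\vec c)$, let $F$ return the last outcome. This is well defined because the key contains $\vec c$. Use defaults elsewhere. The resolver $F$ is computable, and by induction every run following it is some $\rho(\vec c)$. Hence $\mathrm{Tr}^{\mathsf{det}}(F)\subseteq\mathrm{Tr}_\alpha(L)$.

Both constructions relativise to oracle libraries. This proves Thm. 2(1). ∎

**Partial Correctness.** If calls may diverge, leave a divergent replay undefined and use the default outcome for its key. This still gives a resolver, possibly non-computable. The simulation of a run then either finishes or reaches a first divergent replay. By Lemma 1, the concrete call diverges there. This proves the remark after Thm. 5.

## B Representation: Completeness

Fix a resolver $F$. In both modes, define

$$\mathsf{obj}(x;a)\ \triangleq\ \exists w.\ x\mapsto[a,w].$$

Every function begins by reading the pairs $[a_l,w_l]$ at its handles. It diverges if two handles coincide or $\mathrm{Pre}_f(v,\vec a)$ fails. Neither can happen from the pre-condition.

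### B.1 Nondeterministic Allocation

The function continues as follows.

1. Allocate one cell, and call its address $i$.
2. Put $\kappa=[f,v,\vec a,[i,w_1,\dots,w_m]]$ and $(r,\vec b)=F(\kappa)$.
3. Allocate one cell for each new handle $x_{m+1},\dots,x_{m+n}$.
4. Store $[b_l,[\kappa,l]]$ at $x_l$ for $1\le l\le m+n$, and return $r$ with the new handles.

The code terminates from the pre-condition. It establishes the post-condition because $F$ returns a permitted outcome whatever the last component of the key is. The cell $i$ is absorbed by $\mathsf{True}$.

Consider a sequence of returning calls from the empty heap. The addresses obtained in step 1 are distinct, so they serve as identifiers. By induction, the handles are distinct, each object cell holds its abstract value and stamp, and the calls form a run following $F$. Every access is to such a cell, so no call faults.

### B.2 Deterministic Allocation

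Let $\alpha_0,\alpha_1,\dots$ be the addresses returned by $\alpha$ when all requests are for one cell and nothing is freed. This sequence is computable and injective, hence unbounded.

Let $0=e_0<e_1<\cdots$ be the indices at which the sequence exceeds all its earlier values. These indices are computable, and $\alpha_{e_0}<\alpha_{e_1}<\cdots$.

Fix a computable function $u$ from $\mathbb N$ to pairs consisting of a natural number and a list. Choose it to take every such pair infinitely often, with $u(0)=(0,[])$. The function continues as follows.

1. Allocate one cell, with address $z$. Find the least $t$ with $\alpha_{e_t}\ge z$, and let $(s,\ell)=u(t)$.
2. Let $\ell'$ be $\ell$ extended by $(f,v,(w_1,\dots,w_m))$. Put $(r,\vec b)=F([f,v,\vec a,\ell'])$.
3. Allocate one cell for each new handle. Put $w_{m+l}=s+l-1$ for $1\le l\le n$. Store $[b_l,w_l]$ at $x_l$ for $1\le l\le m+n$.
4. Find the least $t'$ with $e_{t'}\ge e_t+1+n$ and $u(t')=(s+n,\ell')$. Allocate $e_{t'}-e_t-1-n$ further single cells.
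5. Return $r$ with the new handles.

Both searches terminate for *every* address $z$. Thus the specifications are totally valid in the unrestricted semantics, as in §B.1. No call faults, for the same reason as there.

Under $\alpha$, the following invariant holds between calls:

- The calls so far form a run following $F$.
- Each object cell holds its abstract value and its descriptor.
- Exactly $e_t$ cells have been allocated, for some $t$ such that $u(t)$ is the number of objects paired with the list of calls so far.

Initially, take $t=0$. Given the invariant, step 1 receives $\alpha_{e_t}$ and recovers $t$. Step 2 therefore evaluates $F$ at the correct $\mathsf{det}$ key. Steps 3 and 4 restore the invariant with $t'$.

Both libraries are constructed effectively from a program for $F$, together with one for $\alpha$ in §B.2. For arbitrary $F$, use $F$ as the oracle. This proves Thm. 2(2). ∎

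## C Queries: Correctness

We prove Thm. 5. By Cor. 3, an O-certain bug of depth $N$ exists exactly when every resolver is followed by a run satisfying $E_N$. For certain bugs, restrict to computable resolvers. In mode $\mathsf{nd}$, Lemma 4 turns this condition into $\Phi_N^{\mathsf{nd}}$, which proves part 3.

Suppose that $\Phi_N^{\mathsf{det}}$ holds, and fix $F$. Starting from the empty run, maintain a run that follows $F$ and satisfies $W_N$. If it does not satisfy $E_N$, extend it by the call supplied by $W_N$ and the outcome supplied by $F$. At length $N$, the formulas $W_N$ and $E_N$ coincide. So the process reaches a run satisfying $E_N$.

Suppose that the query fails. We construct runs $\rho(\vec c)$ of length at most $N$ that falsify $W_N$, starting with the empty run. If $\rho(\vec c)$ has length below $N$ and $c$ is legal after it, some permitted outcome keeps $W_N$ false. Use the first such outcome to define $\rho(\vec c\,c)$.

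Define $F$ from these runs as in §A.2. Every run of length at most $N$ that follows $F$ is one of them, and so falsifies $E_N$. Longer runs falsify $E_N$ because every call takes a step. This proves part 1.

This resolver is computable whenever $W_N$ is decidable, in particular when the data theory is decidable. App. B then constructs the required library, proving part 2. ∎

## D Applications: Correctness

### D.1 Satisfiability

We prove Thm. 6. Suppose that $\Gamma$ is determinate. Fix a run $\rho$ and a resolver $F$, and in mode $\mathsf{nd}$ fix distinct identifiers.

By induction, there is a run following $F$ with the same calls as $\rho$: determinacy makes each next call legal, and $F$ supplies its outcome. Determinacy also makes the results equal. Part 1 follows from Thm. 2(1) and Lemma 4.

Otherwise, take runs $\rho$ and $\rho'$ with the same calls that violate determinacy. Either their results differ or, after swapping them if necessary, some call is legal after $\rho$ but not after $\rho'$. In the latter case, extend $\rho$ by that call and its default outcome.

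Let the client make the calls of $\rho$, assume its results, and raise `error`. This path is satisfiable. Let $F$ return the outcomes of $\rho'$ at its $\mathsf{det}$ keys, and defaults elsewhere. It is computable, and no run following it has the trace of $\rho$. Thm. 2(2) supplies the library. ∎

### D.2 Certificates

We prove Thm. 7. Only the values of a resolver at keys satisfying Pre matter. These values form a point of a product of finite sets $\mathrm{Out}_f(v,\vec a)$, which is compact.

A run, with its identifiers if needed, constrains finitely many coordinates. The resolvers that it follows therefore form an open set. By Cor. 3, an O-certain bug exists exactly when the open sets of the erroneous runs cover the product. By compactness, this is equivalent to having a finite subcover, which is a certificate.

Erroneous runs are recursively enumerable. Whether a finite set of them is a certificate is decidable, by trying all permitted outcomes at its finitely many keys. This proves semi-decidability. The maximum of the depths of its runs bounds the depth of the bug.

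For the last statement, we use Kleene's theorem [25]: there is an infinite, decidable, prefix-closed set $K$ of bit strings with no computable infinite branch.

Given a Turing machine $M$, let the client create one object and repeatedly call `step(0)`. After the $j$-th such call, it raises `error` if the string of results is outside $K$. Otherwise, it stops if $M$ has halted within $j$ steps. Both tests can be programmed with counters.

If $M$ never halts, each computable resolver produces a computable sequence of results, using identifiers $1,2,\dots$ in mode $\mathsf{nd}$. This sequence leaves $K$. If $M$ halts, a computable resolver that answers according to one sufficiently long string of $K$ has no erroneous run. By Cor. 3, the client has a certain bug exactly when $M$ does not halt. ∎

### D.3 Complexity under Deterministic Allocation

We prove the first column of Thm. 8. A loop-free client terminates within a number $N$ of steps bounded by its size. The Presburger case therefore follows from Thm. 5(2).

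**Loop-free Boolean Clients.** Evaluate $W_N$ by recursion of depth $N$. Each level ranges over polynomially many calls and outcomes. Test $E_N$ by trying all input bits. This uses polynomial space. Since $W_N$ is decidable, App. C also shows that certain and O-certain bugs coincide.

For hardness, take a quantified Boolean formula $\exists z_1\forall y_1\cdots\exists z_k\forall y_k.\,\varphi$. The client creates one object. For each $j$, it reads a bit $z_j$, passes it to `step`, and receives $y_j$. It raises `error` if $\varphi$ holds. Only this sequence of calls can be erroneous, so $\Phi_N^{\mathsf{det}}$ is equivalent to the given formula.

**Clients with Loops.** If no object is created inside a loop, the number of objects is bounded by the client's size. Form a finite game with positions $(A,S)$. Here $A$ is an abstract state, and $S$ is the set of client configurations reachable with the current trace.

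The first player chooses a call that is legal in $A$ and that some configuration in $S$ is about to make. The second player chooses a permitted outcome. The next set consists of the successors of those configurations, closed under steps other than calls. The first player wins on reaching a set that contains `error`.

Finite reachability games are decidable and have positional winning strategies. A winning strategy for the first player, played against any resolver, produces an erroneous run. A positional winning strategy for the second player defines a computable resolver with no erroneous run, using defaults outside the game. Cor. 3 concludes the proof for both notions of bug.

### D.4 Eliminating Identifiers

Fix a finite interface and a bound $N$. Consider an $\mathsf{nd}$ key from a run of length at most $N$. Its *shape* is obtained by replacing the identifiers occurring in it by their ranks $1,\dots,q$.

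There are $2^{O(N\log N)}$ runs of this length, and at most $N!$ orders on the identifiers of each. Hence there are $2^{O(N\log N)}$ shapes, each of size $2^{O(N)}$.

A *table* assigns a permitted outcome to every shape. It defines a computable resolver, which consults the table on keys having one of these shapes and uses defaults elsewhere.

**Lemma 9.** For every resolver $F$, there is a table such that every run of length at most $N$ following the table also follows $F$, after an order-preserving change of identifiers.

*Proof.* We use the argument of Naor and Stockmeyer [22]. Colour each set $\{i_1<\dots<i_N\}$ by the table that sends a shape to the value of $F$ on that shape with rank $t$ replaced by $i_t$.

There are finitely many colours. By the infinite Ramsey theorem, some infinite set $H\subseteq\mathbb N$ has all its $N$-element subsets coloured by the same table.

Any set of at most $N$ elements of $H$ extends to an $N$-element subset by adding larger elements. Thus $F$ agrees with the table on every relevant key whose identifiers lie in $H$. Map the identifiers of the run into $H$ in order. This preserves all shapes, so the run follows $F$. ∎

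Now consider $\Gamma_{\mathrm{hash}}$ and a function $\beta:\{0,1\}^+\to\{0,1\}$. A *$\beta$-run* answers each `step` by $\beta(w)$, where $w$ is the word fed to that object so far, including the current bit.

**Lemma 10.** In mode $\mathsf{nd}$:

1. For every $\beta$, some resolver is followed only by $\beta$-runs. It is computable if $\beta$ is.
2. For every resolver $F$ and bound $N$, there is a $\beta$ such that every $\beta$-run of length at most $N$ follows $F$ under suitable identifiers.

*Proof.* For part 1, the word $w$ can be read from the key. For part 2, number the calls $1,2,\dots$ in order. The shape of a `step` key then depends only on $w$. Let $\beta(w)$ be the result assigned to that shape by the table of Lemma 9, and put $\beta(w)=0$ for words too long to occur. ∎

### D.5 Complexity under Nondeterministic Allocation

We prove the second column of Thm. 8, using Cor. 3 throughout.

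**Upper Bound.** Let a loop-free Boolean client terminate within $N$ steps. If some resolver has no erroneous run, then by Lemma 9 some table has none. Tables define computable resolvers, so certain and O-certain bugs coincide.

To establish that there is no certain bug, guess a table. Check all erroneous runs with identifiers in $\{1,\dots,N\}$. These identifiers suffice because the table depends only on their order. The procedure takes nondeterministic exponential time.

**Lower Bound.** Succinct 3SAT is NEXPTIME-complete [23, Ch. 20]. Its input is a circuit that maps each clause index to three literals, each given by a sign and a $k$-bit variable index. The question is whether the resulting formula is satisfiable.

The client reads a clause index and evaluates the circuit. For each literal, it creates an object, feeds it the variable index, and takes the last result as the variable's value. It raises `error` if all three literals are false. This client is loop-free and has polynomial size.

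A satisfying assignment gives a computable $\beta$ with no erroneous run. If the formula is unsatisfiable, every $\beta$ has an erroneous run of length at most $3(k+1)$. By Lemma 10, both notions of bug are equivalent to unsatisfiability.

**Undecidability with Two Objects.** We use the standard encoding of computations by tilings [24, §3.1]. From a Turing machine $M$, one can compute a finite set of Wang tiles with a distinguished corner tile, having these properties:

- If $M$ halts, some finite square has no tiling with that tile in its corner.
- If $M$ does not halt, $\mathbb N^2$ has a computable such tiling.

Code the tiles by $k$-bit strings. Put $w(p,q)=0^p10^q1$. A function $\beta$ assigns to cell $(p,q)$ the code

$$\beta(w(p,q)0)\ \beta(w(p,q)00)\ \cdots\ \beta(w(p,q)0^k).$$

All these argument words are distinct, over all cells and positions.

The client creates two objects and chooses a horizontal or vertical direction. It then proceeds as follows.

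1. In a loop, it feeds both objects the same arbitrary number of zeros. In the horizontal case, it feeds the second object one extra zero. It then feeds both a 1.
2. It repeats step 1, now adding the extra zero in the vertical case.
3. It feeds $k$ zeros to each object and records the results.

It has now read the codes of an arbitrary cell and one of its neighbours. One flag records whether both loops ran zero times, that is, whether the first cell is the origin. The client raises `error` if a code is invalid, the tiles do not match, or the origin has the wrong tile. It is a Boolean client.

If $M$ does not halt, the computable tiling and Lemma 10(1) give a library with no bug. If $M$ halts, every $\beta$ violates a constraint in a fixed finite square. That violation is reached by a run whose length is bounded independently of $\beta$. Lemma 10(2) gives an O-certain bug. Thus both notions are equivalent to halting.

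**Undecidability without Loops.** Take one function `tile(p,q,j)` on natural numbers, with no objects and an unspecified bit as its result. The client reads $p$, $q$ and a direction. It obtains the $k$ bits of $(p,q)$ and of its neighbour, and performs the same checks.

If $M$ does not halt, the computable tiling defines a computable resolver with no erroneous run.

Suppose that $M$ halts, and let $R$ be the side of an untileable square. Given a resolver, each identifier determines its answers on the finite set $p,q\le R$, $1\le j\le k$. Infinitely many identifiers determine the same answers. Using only these identifiers, the client observes one fixed assignment of codes to the square, and some input exposes a violation.

Both notions of bug are again equivalent to halting. This completes the proof of Thm. 8. ∎
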